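\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A telescoping proof of the rounding error propagation formula
for deep pipelined Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.} Pipelined Krylov subspace methods, Conjugate
Gradients, Local rounding errors, Maximal attainable accuracy, Lanczos
polynomials.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y05.

\begin{abstract}
Cools (2018) explained the loss of accuracy in the deep pipelined Conjugate
Gradient method by a formula in which local rounding errors are multiplied by
the inverse of a basis transformation matrix. We prove this formula with a
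single telescoping sum. The proof applies to every run without breakdown or
restart, and it does not need the relation between the computed coefficient
matrices on which the earlier derivations rest. It yields one more term, which
vanishes under that relation and cannot be omitted in general; we do not bound
this term. We also show that the accompanying Ritz value bound on the inverse
transformation is false. In exact arithmetic and for symmetric positive definite
matrices, a division of polynomials gives two-sided bounds that replace it.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Conjugate Gradient (CG) method \cite{HS} solves a system $Ax=b$ with a
symmetric positive definite (SPD) matrix $A\in\mathbb{R}^{n\times n}$ by drawing
its $j$-th iterate from $x_0+\mathcal{K}_j(A,r_0)$, where $r_0=b-Ax_0$. On a
parallel machine each of its dot products makes the processors wait for a global
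reduction. Pipelined methods \cite{GAMV,GV} fill this time with other work. The
deep pipelined method p($l$)-CG of Cornelis, Cools and Vanroose \cite{CCV18}
overlaps a reduction with $l$ matrix-vector products. It runs an auxiliary basis
$Z$ ahead of the Lanczos basis $V$, and recovers $V$ from a triangular
factorization $Z=VG$.

The accuracy that such a method can attain is studied through the gap between
the true and the recursive residual; see \cite{Gre} for classic CG and
\cite{CRSTT,CYAGV} for pipelines of length one. For p($l$)-CG the analysis is
due to Cools \cite{Cools}. Its main result, equation (31) of that paper, is the
following formula for the gaps in the computed basis, in notation recalled in
Section~\ref{sec:gaps}:
\begin{equation}\label{eq:cools}
 \mathcal{F}_{j+1}=\bigl(\Theta^{z}_j-A\Theta^{v}_j+\Theta^{v}_{j+1}\bar B_{j+1,j}\bigr)
 \,\bar G_j^{-1}\bar\Delta_{j+1,j}^{+}.
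\end{equation}
The matrices $\Theta$ hold local rounding errors. The residual gap is then
expressed through $\mathcal{F}_{j+1}$, and the amplification by $G_j^{-1}$ is
estimated in terms of Ritz values \cite[Lemma~5]{Cools}.

Two derivations of \eqref{eq:cools} are given in \cite{Cools}. The formula
reappears, from the same ingredients, in \cite[Section~4]{CCV18} and
\cite[Section~3.1]{CCV19}, and we know of no other proof. The shorter
derivation eliminates the Lanczos vectors by inverting both $\bar G_j$ and
$\bar G_{j+1}$. It then cancels one pair of terms and rearranges another by means
of the relation
\begin{equation}\label{eq:hyp}
 \bar G_{j+1}\bar B_{j+1,j}=\bar H_{j+1,j}\bar G_j ,
\end{equation}
which is \cite[(23)]{Cools}. The longer one also introduces a second family of
gaps, for the auxiliary basis.

This note has two aims:
\begin{enumerate}
\item to obtain \eqref{eq:cools} from one telescoping equality that contains no
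 inverse and has no hypothesis (Theorem~\ref{thm:main}). This proves
 \eqref{eq:cools} under \eqref{eq:hyp}, as in \cite{Cools}, and gives the
 correct formula when \eqref{eq:hyp} fails, as it can after a single local error
 (Example~\ref{ex:D});
\item to settle the Ritz value bound. It is false as stated
 (Example~\ref{ex:ritz}), so we prove corrected bounds instead, which like the
 original concern exact arithmetic (Theorems~\ref{thm:ritz} and~\ref{thm:mono}).
\end{enumerate}

The tools are classical. The telescoping sum is an instance of the product rule
for Sylvester displacement operators $X\mapsto MX-XN$ \cite[Chapter~1]{Pan}. The
passage from the basis gap to the residual gap follows \cite[Section~3.3]{Cools}
and \cite[(29)]{CCV19}. Triangular matrices that satisfy a relation like
\eqref{eq:hyp} are familiar as connection coefficients between polynomial bases
\cite{GOS}, and polynomial division by means of the recurrence matrix goes back
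at least to Barnett \cite{Bar}. That a basis $[v_0,AV]$ becomes ill-conditioned as
the residual decreases is known for minimal residual methods \cite{WZ,LRS};
Theorem~\ref{thm:mono} exhibits the same effect in p($l$)-CG.

Section~\ref{sec:gaps} recalls the method and proves the gap formulas.
Section~\ref{sec:bounds}, on which that proof does not depend, treats the bounds.
Section~\ref{sec:concl} concludes.

\section{Tracing local rounding errors through p($l$)-CG}\label{sec:gaps}

Rows and columns are numbered from zero, $e_k$ is the $k$-th unit vector, and
$\|\cdot\|$ is the 2-norm. Quantities with a negative index are zero.

\subsection{The recurrences in exact arithmetic}\label{sec:exact}

Let $V_j=[v_0,\dots,v_{j-1}]$ be the orthonormal Lanczos basis with
$v_0=r_0/\|r_0\|$. It satisfies $AV_j=V_{j+1}H_{j+1,j}$, where column $k$ of
$H_{j+1,j}$ is $\delta_{k-1}e_{k-1}+\gamma_ke_k+\delta_ke_{k+1}$. Given a pipeline
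length $l\ge1$ and shifts $\sigma_0,\dots,\sigma_{l-1}$, put
$P_i(t)=\prod_{k<i}(t-\sigma_k)$. The auxiliary basis $Z_j=[z_0,\dots,z_{j-1}]$
consists of
\begin{equation}\label{eq:zdef}
 z_i=P_i(A)v_0\quad(0\le i<l),\qquad z_{l+k}=P_l(A)v_k\quad(k\ge0).
\end{equation}
The method starts from $z_0=v_0$ and computes
\begin{align}
 z_{k+1}&=\begin{cases}(A-\sigma_kI)z_k,&k<l,\\
 (Az_k-\gamma_{k-l}z_k-\delta_{k-l-1}z_{k-1})/\delta_{k-l},&k\ge l,\end{cases}
 \label{eq:zrec}\\
 v_m&=\Bigl(z_m-\sum_{k=m-2l}^{m-1}g_{k,m}v_k\Bigr)\Big/g_{m,m}.\label{eq:vrec}
\end{align}
We write these recurrences as $AZ_j=Z_{j+1}B_{j+1,j}$ and $Z_j=V_jG_j$. Thus
$G_j=(g_{k,m})$ is banded and upper triangular, and column $k$ of $B_{j+1,j}$ is
$\sigma_ke_k+e_{k+1}$ for $k<l$ and
$\delta_{k-l-1}e_{k-1}+\gamma_{k-l}e_k+\delta_{k-l}e_{k+1}$ for $k\ge l$.

The entries $g_{k,m}$ with $m-2l\le k\le m-l$ are the dot products $(z_m,v_k)$.
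Those with $m-l<k\le m$ come from the Cholesky equations
$(z_m,z_k)=\sum_i g_{i,k}g_{i,m}$. The scalars $\gamma_k$ and $\delta_k$ are found
by equating the entries $(k,k)$ and $(k+1,k)$ of $G_{j+1}B_{j+1,j}$ and
$H_{j+1,j}G_j$. Finally, with $\eta_0=\gamma_0$ and $\zeta_0=\|r_0\|$,
\begin{gather}
 \lambda_{k+1}=\delta_k/\eta_k,\qquad
 \eta_{k+1}=\gamma_{k+1}-\lambda_{k+1}\delta_k,\qquad
 \zeta_{k+1}=-\lambda_{k+1}\zeta_k,\label{eq:scal}\\
 p_k=(v_k-\delta_{k-1}p_{k-1})/\eta_k,\qquad x_{k+1}=x_k+\zeta_kp_k.\label{eq:px}
\end{gather}
The recurrences \eqref{eq:scal} factor $H_{j+1,j}=L_{j+1,j}U_j$. Here $L_{j+1,j}$
is unit lower bidiagonal with subdiagonal $\lambda_1,\dots,\lambda_j$, and $U_j$
is upper bidiagonal with diagonal $\eta_0,\dots,\eta_{j-1}$ and superdiagonal
$\delta_0,\dots,\delta_{j-2}$.

\subsection{The basis gap and the residual gap in finite precision}

Bars denote computed quantities. We consider a run without breakdown or restart,
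so that the divisors $\bar g_{k,k}$, $\bar\delta_k$ and $\bar\eta_k$ are nonzero.
The local errors of the vector recurrences are collected in
\begin{align*}
 \Theta^{v}_j&=\bar Z_j-\bar V_j\bar G_j,&
 \Theta^{z}_j&=A\bar Z_j-\bar Z_{j+1}\bar B_{j+1,j},\\
 \Theta^{p}_j&=\bar V_j-[\bar p_0,\dots,\bar p_{j-1}]\,\bar U_j,&
 \xi^{x}_j&=\bar x_j-x_0-\sum_{k<j}\bar\zeta_k\bar p_k .
\end{align*}
The three matrices are those of \cite{Cools}. Each of their columns is the error
committed in one step of \eqref{eq:zrec}, \eqref{eq:vrec} or \eqref{eq:px},
multiplied by minus the divisor of that step. The vector $\xi_j^x$ is the sum of
the errors in the $j$ updates of the solution. We also put
\[
 D_j=\bar G_{j+1}\bar B_{j+1,j}-\bar H_{j+1,j}\bar G_j,\qquad
 E_j=A\bar V_j-\bar V_{j+1}\bar H_{j+1,j}.
\]
Relation \eqref{eq:hyp} says that $D_j=0$.

The \emph{basis gaps} compare each computed vector with the result of one exact
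Lanczos step. They form the matrix $\mathcal{F}_{j+1}=[0,f_1,\dots,f_j]$, where
\[
 f_{k+1}=(A\bar v_k-\bar\gamma_k\bar v_k-\bar\delta_{k-1}\bar v_{k-1})/\bar\delta_k
 -\bar v_{k+1}=E_je_k/\bar\delta_k .
\]
Let $\bar\Delta_{j+1,j}$ be the subdiagonal part of $\bar H_{j+1,j}$, and let
$\bar\Delta^+_{j+1,j}=[\,0,\operatorname{diag}(1/\bar\delta_0,\dots,1/\bar\delta_{j-1})\,]$
be its pseudo-inverse. The definition then reads
$\mathcal{F}_{j+1}=E_j\bar\Delta^+_{j+1,j}$, and
$E_j=\mathcal{F}_{j+1}\bar\Delta_{j+1,j}$.

The \emph{recursive residual} is
\[
 \bar r_j=r_0-\bar V_{j+1}\bar H_{j+1,j}\bar y_j,\qquad
 \bar y_j=\bar U_j^{-1}(\bar\zeta_0,\dots,\bar\zeta_{j-1})^T .
\]
In \cite[Section~3.3]{Cools} the initialization and the scalar recurrences
\eqref{eq:scal} are treated as exact. In that case
$\bar H_{j+1,j}\bar y_j=\bar L_{j+1,j}(\bar\zeta_0,\dots,\bar\zeta_{j-1})^T
=\bar\zeta_0e_0-\bar\zeta_je_j$. Hence $\bar y_j$ is the Galerkin coefficient
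vector used there, and $\bar r_j=\bar\zeta_j\bar v_j$. The theorem does not need
this simplification.

\begin{theorem}\label{thm:main}
Let p($l$)-CG produce $\bar v_j$ and $\bar x_j$, $j\ge1$, without breakdown or
restart. For any pipeline length, any shifts and errors of any size,
\begin{align}
 \mathcal{F}_{j+1}&=\bigl(\Theta^{z}_j-A\Theta^{v}_j+\Theta^{v}_{j+1}\bar B_{j+1,j}
 +\bar V_{j+1}D_j\bigr)\,\bar G_j^{-1}\bar\Delta^+_{j+1,j},\label{eq:main}\\
 (b-A\bar x_j)-\bar r_j&=-\mathcal{F}_{j+1}\bar\Delta_{j+1,j}\,\bar y_j
 +A\Theta^{p}_j\bar y_j-A\xi^{x}_j.\label{eq:res}
\end{align}
Formula \eqref{eq:cools} holds if and only if $\bar V_{j+1}D_j=0$. In particular
it holds under \eqref{eq:hyp}.
\end{theorem}

\begin{proof}
We omit the subscripts, which the matrix sizes determine. Then
\begin{equation}\label{eq:tele}
 E\bar G=
 \underbrace{(A\bar V\bar G-A\bar Z)}_{-A\Theta^v}
 +\underbrace{(A\bar Z-\bar Z\bar B)}_{\Theta^z}
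 +\underbrace{(\bar Z\bar B-\bar V\bar G\bar B)}_{\Theta^v\bar B}
 +\underbrace{(\bar V\bar G\bar B-\bar V\bar H\bar G)}_{\bar VD}.
\end{equation}
Multiplying by $\bar G^{-1}\bar\Delta^+$ gives \eqref{eq:main}. This factor has the
right inverse $\bar\Delta\bar G$, which proves the assertion about
\eqref{eq:cools}. For \eqref{eq:res}, the definitions give
$\bar x_j=x_0+(\bar V-\Theta^p)\bar y+\xi^x$. Insert this in $b-A\bar x_j$ and use
$A\bar V=\bar V\bar H+E$.
\end{proof}

In words, the five matrices $AVG$, $AZ$, $ZB$, $VGB$, $VHG$ coincide in exact
arithmetic. In finite precision, each difference between neighbours is one term
of the formula.

\begin{remark}[Preconditioning]
The proof uses neither orthogonality nor any property of $A$. With a
preconditioner $M$, the theorem therefore holds for the preconditioned vectors
after $A$ and $b$ are replaced throughout by $M^{-1}A$ and $M^{-1}b$.
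\end{remark}

\subsection{The role of the coefficient relation}

In exact arithmetic \eqref{eq:tele} reduces to $V_{j+1}D_j=0$, so $D_j=0$ when
$V_{j+1}$ is orthonormal. In \cite{Cools} the same relation is attributed to the
recurrences for $\bar\gamma_k$ and $\bar\delta_k$. These, however, enforce only
its diagonal and subdiagonal entries.

\begin{example}\label{ex:D}
Take $A=\operatorname{tridiag}(1,3,1)$ of order $n\ge4$, $b=e_0$ and $x_0=0$. In
exact arithmetic $v_k=e_k$, $\gamma_k=3$ and $\delta_k=1$. Let $l=1$ and
$\sigma_0=0$, so that $z_1=3e_0+e_1$ and $z_2=e_0+3e_1+e_2$. Introduce one local
error, $\bar z_2=z_2+\epsilon e_0$ with $\epsilon\neq0$, and perform all other
operations exactly. The method computes
\[
 \bar g_{0,2}=1+\epsilon,\quad \bar g_{1,2}=3,\quad \bar g_{2,2}=1,\quad
 \bar v_2=e_2,\quad \bar\gamma_1=3,\quad \bar\delta_1=1 .
\]
Thus $\mathcal{F}_3=0$ and $\Theta^v_3=0$, while $\Theta^z_2=[0,-\epsilon e_0]$.
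The right-hand side of \eqref{eq:cools} is not zero. The missing term is
$\bar V_3D_2=[0,\epsilon e_0]$.
\end{example}

So \eqref{eq:hyp} has to be read as a hypothesis of \eqref{eq:cools}, and
\eqref{eq:main} is the form that holds without it.

\section{Bounding the inverse of the basis transformation}\label{sec:bounds}

In this section arithmetic is exact, $A$ is SPD, the shifts are real, $j\ge l+1$,
and $\mathcal{K}_j(A,r_0)$ has dimension $j$. For $N\le j$ let $H_N=V_N^TAV_N$,
with eigenvalues (Ritz values) $\theta^N_1,\dots,\theta^N_N$. Let $G_{l+1:j}$ be
$G_j$ without its first $l$ rows and columns, and let $\|\cdot\|_{\max}$ denote
the largest modulus of an entry. Lemma~5 of \cite{Cools} asserts that
\begin{equation}\label{eq:false}
 \|G_{l+1:j}^{-1}\|_{\max}\le 1\big/\min_k|P_l(\theta_k^{j-l})| .
\end{equation}

\begin{example}\label{ex:ritz}
Take the system of Example~\ref{ex:D}, without errors, and $j=3$. For $l=1$ and
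$\sigma_0=0$,
\[
 G_{2:3}^{-1}=\begin{pmatrix}1&3\\0&1\end{pmatrix}^{-1}
 =\begin{pmatrix}1&-3\\0&1\end{pmatrix},
\]
and $H_2$ has eigenvalues $2$ and $4$. So \eqref{eq:false} would give
$3\le\frac12$. For $l=2$ and the Chebyshev shifts $3\pm\sqrt2$ of the interval
$[1,5]$, which contains the spectrum, we have $G_{3:3}=(1)$, $H_1=(3)$ and
$P_2(3)=-2$. So \eqref{eq:false} would give $1\le\frac12$.
\end{example}

The argument in \cite{Cools} uses $AV_j=V_jH_j$, which leaves out the last term
of the Lanczos relation.

\subsection{Inverting the transformation by polynomial division}

Define the Lanczos polynomials by $q_0=1$ and
$\delta_kq_{k+1}=(t-\gamma_k)q_k-\delta_{k-1}q_{k-1}$. Induction on this
recurrence gives the standard identities
\begin{equation}\label{eq:q}
 q_k(A)v_0=v_k,\qquad q_k(H_N)e_0=e_k,\qquad
 q_k(t)=\frac{\det(tI-H_k)}{\delta_0\cdots\delta_{k-1}}\qquad(k<N\le j).
\end{equation}
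By the first two, if $\deg\phi<N\le j$, then $\phi(H_N)e_0$ lists the coefficients
of $\phi$ in $q_0,\dots,q_{N-1}$, and $\phi(A)v_0=V_N\phi(H_N)e_0$.

\begin{lemma}\label{lem:div}
Let $\deg\phi<j$ and write $\phi=R+P_lQ$ with $\deg R<l$. The coordinates $w$ of
$\phi(A)v_0$ in the basis $Z_j$ are given by $R=\sum_{i<l}w_iP_i$ and
$Q=\sum_{k<j-l}w_{l+k}q_k$. In particular, up to trailing zeros,
\[
 (w_l,\dots,w_{j-1})^T=Q(H_N)e_0\qquad\text{whenever }\deg Q<N\le j .
\]
\end{lemma}

\begin{proof}
Define $w$ by the two expansions. Then $\phi(A)v_0=Z_jw$ by \eqref{eq:zdef} and
\eqref{eq:q}.
\end{proof}

For $l\le m<j$ write $q_m=R_m+P_lQ_m$ with $\deg R_m<l$, so that $R_m$
interpolates $q_m$ at the shifts. The coordinates of $v_m=q_m(A)v_0$ in $Z_j$ are
$G_j^{-1}e_m$. Since $G_j$ is triangular, their last $j-l$ entries form the column
\[
 c_m=G_{l+1:j}^{-1}\,e_{m-l}.
\]
By the lemma, $c_m=Q_m(H_N)e_0$ up to trailing zeros, for $m-l<N\le j$.

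\begin{theorem}\label{thm:ritz}
Under the assumptions of this section, let $l\le m<j$ and
$\omega_m=(1+\|R_m(A)v_0\|^2)^{1/2}$. Then
\[
 \frac{\omega_m}{\max_k|P_l(\theta^j_k)|}\le\|c_m\|\le
 \frac{\omega_m}{\min_k|P_l(\theta^j_k)|},
\]
where a zero denominator on the right gives $+\infty$. In particular,
$\|G_{l+1:j}^{-1}\|_{\max}\le\max_m\omega_m/\min_k|P_l(\theta^j_k)|$.
\end{theorem}

\begin{proof}
We have $P_l(H_j)\,Q_m(H_j)e_0=e_m-R_m(H_j)e_0$. The last vector is supported on
the indices $0,\dots,l-1$ and has norm $\|R_m(A)v_0\|$, so the right-hand side has
norm $\omega_m$. On the left, $\|Q_m(H_j)e_0\|=\|c_m\|$, and the singular values
of $P_l(H_j)$ are the numbers $|P_l(\theta^j_k)|$.
\end{proof}

Two changes thus repair \eqref{eq:false}: the factor $\omega_m$, and the use of
$H_j$ in place of $H_{j-l}$. The experiments in \cite[Table~1]{Cools} already use
$H_j$.

\subsection{Interpreting the bounds for the monomial basis}

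For zero shifts, \eqref{eq:false} would bound the inverse by $\|A^{-1}\|^l$ for
all $j$. In fact its size is tied to the convergence of the exact CG residuals
$r_m=\zeta_mv_m$. We also estimate the vector $G_j^{-1}y_j$, where
$y_j=\|r_0\|H_j^{-1}e_0$. It is the exact counterpart of the vector
$\bar G_j^{-1}\bar y_j$ that weights the local errors when \eqref{eq:main} is
inserted in \eqref{eq:res}.

\begin{theorem}\label{thm:mono}
Under the assumptions of this section, let all shifts be zero, and let
$\theta_{\min}$ and $\theta_{\max}$ be the extreme eigenvalues of $H_j$. For
$l\le m<j$,
\begin{equation}\label{eq:mono}
 \binom{m-1}{l-1}\frac{\|r_0\|}{\|r_m\|}\,\theta_{\max}^{-l}
 \le\|c_m\|_{\max}\le\|c_m\|\le
 \binom{m-1}{l-1}\frac{\|r_0\|}{\|r_m\|}\,\theta_{\min}^{-l}.
\end{equation}
Moreover, $w=G_j^{-1}y_j/\|r_0\|$ satisfies
\begin{equation}\label{eq:weights}
 |w_i|\le\binom{j}{i+1}\theta_{\min}^{-i-1}\quad(i<l),\qquad
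 \|(w_l,\dots,w_{j-1})\|\le\binom{j-1}{l}\theta_{\min}^{-l-1}.
\end{equation}
\end{theorem}

\begin{proof}
For $1\le s\le m\le j$ let $\rho_m(t)=\prod_k(1-t/\theta^m_k)$, and let $S_{m,s}$ be
its quotient on division by $t^s$. Fix a root $\theta$ of $\rho_m$ and write
$\rho_m(t)=(1-t/\theta)\sum_ia_it^i$. Then
\[
 S_{m,s}(t)=(1-t/\theta)\sum_{i\ge s}a_it^{i-s}-a_{s-1}/\theta .
\]
Hence $(-1)^sS_{m,s}(\theta)=(-1)^{s-1}a_{s-1}/\theta$ is a sum of
$\binom{m-1}{s-1}$ products, each of $s$ reciprocal eigenvalues of $H_m$. As $H_m$
is a principal submatrix of $H_j$, its eigenvalues lie in
$[\theta_{\min},\theta_{\max}]$. In the order of symmetric matrices we obtain
\begin{equation}\label{eq:S}
 \binom{m-1}{s-1}\theta_{\max}^{-s}\,I\preceq(-1)^sS_{m,s}(H_m)\preceq
 \binom{m-1}{s-1}\theta_{\min}^{-s}\,I .
\end{equation}

Let $l\le m<j$. By \eqref{eq:q} we have $q_m=q_m(0)\rho_m$, so
$c_m=q_m(0)S_{m,l}(H_m)e_0$ up to trailing zeros. By \eqref{eq:q} and
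\eqref{eq:scal},
\[
 |q_m(0)|=\prod_{k<m}\eta_k/\delta_k=|\zeta_0/\zeta_m|=\|r_0\|/\|r_m\| .
\]
Now \eqref{eq:S} with $s=l$ bounds the norm of $c_m$ from above and the modulus
of its first entry from below. This is \eqref{eq:mono}.

Next let $\phi(t)=(1-\rho_j(t))/t$. Since $\rho_j(H_j)=0$, we have
$\phi(H_j)=H_j^{-1}$, and so $\phi(A)v_0=V_jy_j/\|r_0\|=Z_jw$. Apply
Lemma~\ref{lem:div}. For $i<l$ the entry $w_i$ is the coefficient of $t^i$ in
$\phi$, which is, up to sign, a sum of $\binom{j}{i+1}$ products of $i+1$
reciprocal eigenvalues of $H_j$. The quotient of $\phi$ by $t^l$ is $-S_{j,l+1}$,
so \eqref{eq:S} with $m=j$ and $s=l+1$ bounds the remaining entries.
\end{proof}

\begin{remark}[Influence of convergence]
Let $\kappa(A)=\|A\|\,\|A^{-1}\|$. By the lower bound in \eqref{eq:mono},
inequality \eqref{eq:false} with zero shifts fails for every SPD system as soon
as $\|r_m\|/\|r_0\|<\kappa(A)^{-l}$ for some $m$ with $l\le m<j$. The factor
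$\|r_0\|/\|r_m\|$ is absent from \eqref{eq:weights}. For fixed $l$, the exact
weights in the residual gap are therefore bounded by a polynomial in $j$ and
$\|A^{-1}\|$, even when $G_j^{-1}$ grows exponentially.
\end{remark}

\section{Conclusions}\label{sec:concl}

The propagation formula for p($l$)-CG follows from the single equality
\eqref{eq:tele}. This proves the result of \cite{Cools} under its relation
\eqref{eq:hyp}, and it shows what must be added when that relation fails. The
Ritz value bound of \cite{Cools} does not hold, but in exact arithmetic a
division by the shift polynomial gives two-sided bounds in its place. We have not
bounded $D_j$, nor carried the estimates of Section~\ref{sec:bounds} over to the
computed matrix $\bar G_j$. These two steps would turn Theorem~\ref{thm:main} into
an a priori estimate of the attainable accuracy, and they remain open here.

\end{document}
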